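# The exact range of the oracle property in concave penalized linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Concave penalized least squares can recover the oracle direction vector of sparse linear discriminant analysis. Since the objective is not convex, the oracle property is stated as uniqueness among the local minimizers with at most $\kappa$ nonzero coefficients. The existing theorem needs $\kappa^3\log p=o(n)$. In this paper, we determine the largest possible $\kappa$, including its leading constant. When the tuning parameter is of larger order than the noise level, the threshold is exact for general covariance matrices and for every penalty in the usual concave class, and it can be proportional to $n$. When the two have the same order, the threshold is the best possible over the covariance class. Neither an irrepresentable condition nor an upper bound on the eigenvalues is required.

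Keywords: concave penalties, linear discriminant analysis, oracle property, local minimizers, sharp threshold

## 1. Introduction

Linear Discriminant Analysis (LDA) can be no better than guessing when the dimension $p$ exceeds the sample size $n$ (Bickel and Levina, 2004). A common remedy is to assume that the Bayes direction has only $q$ nonzero entries. Mai *et al.* (2012) estimated this direction by $\ell_1$-penalized least squares. Kolar and Liu (2015) showed that this estimator selects the correct variables from order $q\log p$ observations under an irrepresentable condition.

Concave penalties (Fan and Li, 2001; Zhang, 2010) avoid that condition, but they create local minimizers. Kwon *et al.* (2024) proved that the oracle estimator is asymptotically the only local minimizer with at most $\kappa$ nonzero coefficients. They require $\kappa^3\log p=o(n)$, a tuning parameter $\lambda\gg q\sqrt{\log p/n}$, signals of larger order than $\lambda$, and bounds on two matrix $\ell_\infty$-norms.

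More is known for linear regression. Zhang (2010), Kim and Kwon (2012) and Zhang and Zhang (2012) identify a sparse local minimizer with the oracle estimator under sparse eigenvalue conditions. Loh and Wainwright (2017) prove uniqueness of the stationary point in an $\ell_1$-ball under restricted strong convexity. Feng and Zhang (2019) treat suitable local solutions under a restricted eigenvalue condition. These are sufficient conditions, and they do not locate the model size at which a second local minimizer appears.

In this study, we locate that size. In the range of $\lambda$ considered by Kwon *et al.* (2024), it is asymptotic to
$$
\frac{n\log A}{\log A+\log(p/n)},
$$
where $A\to\infty$ is, up to a constant, the ratio of $\lambda$ to the noise level. This is of larger order than $n/\log(p/n)$, beyond which sparse eigenvalues cannot stay bounded away from zero. We also cover tuning parameters at the noise level and sparsity $q=o(n/\log p)$.

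Section 2 fixes the model and Section 3 states the results. Section 4 evaluates the threshold in examples, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Sparse linear discriminant analysis

### 2.1. Fisher's linear discriminant analysis

We observe $n$ independent copies of $(X,Y)$, where $\mathbf P(Y=c)=\pi_c$ and $X\mid Y=c\sim N(\mu_c,\Sigma)$ for $c\in\{0,1\}$, with $\Sigma$ nonsingular. Put
$$
\theta=\mu_1-\mu_0,\quad \beta^{\rm BS}=\Sigma^{-1}\theta,\quad \Delta^2=\theta^T\Sigma^{-1}\theta,\quad \varpi=\pi_0\pi_1,\quad \Omega={\rm Cov}(X)=\Sigma+\varpi\theta\theta^T .
$$
The signal set is $S=\{j:\beta_j^{\rm BS}\ne0\}$, with $q=|S|$. Its complement is $\mathcal N$. Both sets are assumed nonempty.

### 2.2. Least squares formulation

Let $n_0,n_1$ be the class sizes. Assign the score $y_i=n/n_1$ to class 1 and $y_i=-n/n_0$ to class 0, and let $Z$ be the centered design matrix. The oracle Least Squares Estimator (LSE) is
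$$
\hat\beta^{\rm OR}=\arg\min_{\beta_{\mathcal N}=0}\|y-Z\beta\|^2 .
$$
Its population counterpart and the population residual variance are
$$
\beta^{\rm OR}=\Omega^{-1}\theta=\frac{\beta^{\rm BS}}{1+\varpi\Delta^2},\qquad \sigma_0^2=\frac1{\varpi(1+\varpi\Delta^2)} .
$$

## 3. Concave penalized linear discriminant analysis

### 3.1. Concave penalized estimation

The objective is
$$
L_\lambda(\beta)=\|y-Z\beta\|^2/2n+\sum_{j=1}^pJ_\lambda(|\beta_j|).
$$
Write $J'_\lambda$ for the left derivative. For a fixed $a>0$, we assume the following.

(J1) $J_\lambda$ is continuous, concave and non-decreasing on $[0,\infty)$, with $J_\lambda(0)=0$.

(J2) $J'_\lambda(0+)=\lambda$.

(J3) $J'_\lambda(t)\ge\lambda-t/a$ on $(0,a\lambda)$, and $J'_\lambda(t)=0$ on $(a\lambda,\infty)$.

This is the class of Kwon *et al.* (2024) without continuity of $J_\lambda'$. It contains the smoothly clipped absolute deviation (SCAD), the minimax concave penalty (MCP) and the truncated-$\ell_1$ penalty $\lambda\min\{t,a\lambda\}$.

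### 3.2. Optimality conditions

Let $\Xi_\lambda^\kappa$ be the set of local minimizers of $L_\lambda$ on $\mathbb R^p$ that have at most $\kappa$ nonzero entries. Put $w=Z^T(y-Z\beta)/n$. We call $\beta$ *stationary* if $w_j={\rm sign}(\beta_j)J'_\lambda(|\beta_j|)$ whenever $\beta_j\ne0$, and $|w_j|\le\lambda$ otherwise. The next lemma is standard; see Kim and Kwon (2012).

**Lemma 1.** *(a) Every local minimizer is stationary, and every stationary point satisfies*
$$
\|w\|_\infty\le\lambda,\qquad \beta_jw_j\ge0,\qquad |\beta_j|+a|w_j|\ge a\lambda\ \text{ if }\beta_j\ne0. \tag{3.1}
$$
*(b) Let $\beta$ be the LSE on a set $K$ for which $Z_K$ has full column rank. If $\min_{j\in K}|\beta_j|>a\lambda$ and $\|w\|_\infty<\lambda$, then $\beta$ is a strict local minimizer.*

### 3.3. Oracle property

#### 3.3.1. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\rho_{\min}$ for the smallest eigenvalue. Let
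$$
\Gamma=\Sigma_{\mathcal{NN}}-\Sigma_{\mathcal NS}\Sigma_{SS}^{-1}\Sigma_{S\mathcal N},\qquad m_S=\min_{j\in S}|\beta_j^{\rm OR}|,\qquad m_\lambda=\sup_{0<t\le a\lambda}\{t+J'_\lambda(t)/\rho\},
$$
where $\rho$ is the constant in (C1) below. We always have $a\lambda\le m_\lambda\le(a+1/\rho)\lambda$. For MCP, $m_\lambda=\lambda\max\{a,1/\rho\}$.

The results involve two sequences $\sigma\ge\sigma_0$ and $\ell\ge\log(p/n)$. Equality is the case of interest, and the inequalities serve to include small $p$ and nearly singular $\Sigma$. Put $\bar\ell=\max\{\ell,\log p\}$,
$$
A=\frac{a\lambda}{\sigma}\sqrt{\frac{\rho n}{2\ell}},\qquad F(x)=\operatorname{arcsinh}(2x)-\frac{2x}{1+\sqrt{1+4x^2}} .
$$
Since $F(0)=0$ and $F'(x)=2/(1+\sqrt{1+4x^2})$, the ratio $F(x)/x$ decreases strictly from 1 to 0. Hence, for $A>1$, there is a unique $\kappa^*\in(0,n)$ with
$$
2\kappa^*\ell=(n-\kappa^*)\,F\!\left(\kappa^*\rho a^2\lambda^2/\sigma^2\right). \tag{3.2}
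$$

**Lemma 2.** *Let $\ell\to\infty$. If $A\to\infty$, then $\kappa^*\sim n\log A/(\ell+\log A)$. If $A\to A_\infty\in(1,\infty)$, then $\kappa^*\sim\alpha n/(2\ell)$, where $\alpha$ is the positive root of $F(A_\infty^2\alpha)=\alpha$.*

#### 3.3.2. Oracle property and its limit

We use the following conditions.

(C1) There are positive constants $\rho,\nu,b$ such that $\rho_{\min}(\Omega)\ge\rho$, $\max_j\Gamma_{jj}\le\nu$, $\max_j\Omega_{jj}\le b$ and $\varpi\ge1/b$.

(C2) $\ell\to\infty$, $q\bar\ell=o(n)$ and $\lambda\|\beta^{\rm OR}\|_1=O(\sigma^2)$.

(C3) For a constant $\delta>0$,
$$
\lambda\min\{1,a\rho\}\ge(1+\delta)\sigma\sqrt{2\nu\bar\ell/n},\qquad m_S\ge(1+\delta)\left\{m_\lambda+\sigma_0\sqrt{2\log q/(\rho n)}\right\}.
$$

**Remark 1.** Condition (C1) forces $\nu\ge\rho$, so (C3) gives $A\ge1+\delta$. It also gives
$$
qa\lambda^2\le\lambda\|\beta^{\rm OR}\|_1\le\|\beta^{\rm OR}\|^2/a .
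$$
Moreover, $(\beta^{\rm OR})^T\Sigma\beta^{\rm OR}\le\sigma_0^2$ and $(\beta^{\rm OR})^T\Omega\beta^{\rm OR}\le1/\varpi$. The last part of (C2) is therefore automatic with $\sigma=\sigma_0$ if $\rho_{\min}(\Sigma)$ is bounded away from zero or $\Delta$ is bounded. It always holds with $\sigma^2=1/\varpi$.

**Theorem 1.** *Assume (C1)–(C3) and fix $\varepsilon\in(0,1)$. If $q\le\kappa\le(1-\varepsilon)\kappa^*$, then*
$$
\lim_{n\to\infty}\mathbf P\left(\Xi_\lambda^\kappa=\{\hat\beta^{\rm OR}\}\right)=1 .
$$
*The same holds for stationary points in place of local minimizers. If $A\to\infty$, then $\hat\beta^{\rm OR}$ is also the unique global minimizer of $L_\lambda$ on $\mathbb R^p$ with probability tending to one.*

**Theorem 2.** *Assume (C1)–(C3) with $\sigma=\sigma_0$ and $\ell=\log(p/n)$, and let $p\ge n^{1+c}$ for a constant $c>0$. Suppose that $A\to\infty$ or $\Gamma=\rho I$. If $\kappa\ge(1+\varepsilon)\kappa^*$ for a fixed $\varepsilon>0$, then with probability tending to one $\Xi_\lambda^\kappa$ contains a strict local minimizer other than $\hat\beta^{\rm OR}$.*

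Together with Lemma 2 and Remark 1, the two theorems give the following statement.

**Corollary 1.** *Assume (C1), let $\rho_{\min}(\Sigma)$ be bounded away from zero, and let $p\ge n^{1+c}$. Suppose that $\lambda\gg\sigma_0\sqrt{\log p/n}$ and $m_S\ge(1+\delta)m_\lambda$. Then the sparsest local minimizer other than $\hat\beta^{\rm OR}$ has*
$$
(1+o_P(1))\,\frac{n\log A}{\log A+\log(p/n)}
$$
*nonzero coefficients, where $A$ is computed with $\sigma=\sigma_0$ and $\ell=\log(p/n)$.*

**Remark 2.**

(a) Theorem 1 contains Theorem 1 of Kwon *et al.* (2024), given the bounds on variances and class probabilities that are implicit in their concentration lemma. Take $\sigma^2=1/\varpi$ and $\ell=\max\{\log p,\ell_0\}$, with $\ell_0\to\infty$ slowly. Their assumptions then imply (C1)–(C3), $A\to\infty$ and $\kappa=o(\kappa^*)$.

(b) Theorem 1 also removes the factor $q$ from their bounds on $\lambda$ and $m_S$, and drops their conditions on $\|\Omega_{\mathcal NS}\Omega_{SS}^{-1}\|_\infty$ and $\|\Omega_{SS}^{-1}\|_\infty$.

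(c) By the usual volume argument, sparse eigenvalues of order $\kappa$ can be bounded away from zero only if $\kappa\log(p/\kappa)=O(n)$. In Corollary 1, $\kappa^*\log(p/n)/n\to\infty$. Thus uniqueness persists after the sparse Riesz condition with a fixed constant has failed.

## 4. Numerical examples

The following values are evaluations of Lemma 2, not simulations.

Let $p=n^\gamma$ and $\lambda=\sigma_0n^{\xi-1/2}$, with $\gamma>1$ and $0<\xi<1/2$. Then $\kappa^*/n\to\xi/(\xi+\gamma-1)$. For instance, $p=n^2$, $\lambda=n^{-1/4}$ and bounded $\Delta$ give $\kappa^*\sim n/5$. The earlier theorem allows at most $\kappa=o\{(n/\log n)^{1/3}\}$ in this case.

For bounded $A$, the threshold is $\alpha n/\{2\log(p/n)\}$, with $\alpha$ as follows.

| $A_\infty$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| $\alpha$ | 2.87 | 3.98 | 5.27 | 6.93 |

## 5. Concluding remarks

We have found the model size at which the oracle LSE stops being the only local minimizer. When $A\to\infty$, its leading term depends neither on the shape of the penalty nor on the correlations among the noisy variables.

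Two questions remain. For bounded $A$ and a particular $\Gamma\ne\rho I$, we prove only that the threshold is at least $\kappa^*$. Also, Theorem 2 does not cover $p=n^{1+o(1)}$.

## Appendix

We abbreviate "with probability tending to one" to whp. The constants $c,C>0$ may change from line to line. By passing to subsequences, we assume that $A\to\infty$ or $A\to A_\infty\in(1,\infty)$.

Identify the centered vectors with $\mathbb R^{n-1}$. Put $D=Z/\sqrt n$, $\tilde y=y/\sqrt n$ and $e=\tilde y-D\hat\beta^{\rm OR}$. Let $B=\Sigma_{SS}^{-1}\Sigma_{S\mathcal N}$. Since $\theta_{\mathcal N}=B^T\theta_S$, we have $D_{\mathcal N}=D_SB+W$, where $W$ has independent $N(0,\Gamma/n)$ rows and is independent of $(y,D_S)$. Also,
$$
u^T\Omega u=(u_S+Bu_{\mathcal N})^T\Omega_{SS}(u_S+Bu_{\mathcal N})+u_{\mathcal N}^T\Gamma u_{\mathcal N}, \tag{A.1}
$$
so $\Gamma\succeq\rho I$. Let $P$ be the projection onto the orthogonal complement of the columns of $D_S$. We identify its range with $\mathbb R^d$, where $d=n-1-q$, and write $G=PW$.

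We use four standard facts; see Vershynin (2012) for the first two.

- The singular values of a $d\times k$ standard normal matrix, $k\le d$, lie in $\sqrt d\pm(\sqrt k+t)$ except with probability $2\exp(-t^2/2)$.
- For an isotropic sub-Gaussian law on $\mathbb R^k$, the sample covariance is within $\eta$ of $I$ except with probability $C\exp(Ck-c_\eta n)$.
- For $k\le n$, the number of subsets of $\mathcal N$ of size at most $k$ is at most $\exp\{k(\ell+1+\log(n/k))\}$.
- In the regression of a vector $r$ on a matrix $V$, put $\omega=V^Tr/\|r\|$ and $M=V^TV-\omega\omega^T$. The coefficient vector and residual sum of squares are
$$
\frac{\|r\|M^{-1}\omega}{1+\omega^TM^{-1}\omega}\qquad\text{and}\qquad\frac{\|r\|^2}{1+\omega^TM^{-1}\omega}. \tag{A.2}
$$

Differentiation also gives
$$
F(x)=\min_{0<v<1}\left\{\frac vx-1-\log\frac{v(1-v)}x\right\}, \tag{A.3}
$$
where the minimizer satisfies $v(1-v)/x=1-2v$.

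**Proof of Lemma 1.** At a local minimizer with $\beta_j>0$, the two one-sided derivatives give $J'_\lambda(\beta_j)\le w_j\le J'_\lambda(\beta_j+)$, and concavity forces equality. The other cases are similar, and (3.1) follows from (J1)–(J3). In (b), for small $u\ne0$,
$$
L_\lambda(\beta+u)-L_\lambda(\beta)=\|Du\|^2/2+\sum_{j\notin K}\{J_\lambda(|u_j|)-w_ju_j\}>0.\qquad\square
$$

**Proof of Lemma 2.** Let $A\to\infty$ and $k=\vartheta n\log A/(\ell+\log A)$, with $\vartheta>0$ fixed. Then $2k\ell/n$ lies between $\vartheta\min\{\ell,\log A\}$ and $2\vartheta\log A$. Hence
$$
(n-k)F(2A^2k\ell/n)-2k\ell=2(1-\vartheta+o(1))\,n\log A,
$$
which changes sign at $\vartheta=1$.

If $A$ is bounded, then $\alpha_n=2\kappa^*\ell/n$ satisfies $\alpha_n\le F(A^2\alpha_n)$ and is therefore bounded. Thus $\kappa^*/n\to0$ and $F(A^2\alpha_n)/\alpha_n\to1$. $\square$

**Lemma 3.** *Assume (C1)–(C3) and fix $\eta\in(0,1)$. The following hold whp.*

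*(a) $\max_j\|D_j\|^2\le2b$, and $\|Du\|^2\ge(1-\eta)u^T\Omega u-C_\eta(\ell/n)\|u_{\mathcal N}\|_1^2$ for all $u$.*

*(b) $\|e\|=(1+o(1))\sigma_0$, $\ \min_{j\in S}|\hat\beta_j^{\rm OR}|\ge(1+\delta/2)m_\lambda$, and $\|\hat\beta^{\rm OR}\|_1\le3\|\beta^{\rm OR}\|_1$.*

*(c) $\|D^Te\|_\infty\le\lambda_0:=(1+\delta/2)\sigma\sqrt{2\nu\bar\ell/n}$.*

**Proof.** (a) The vector $\Omega^{-1/2}(X-\mathbf EX)$ is isotropic and sub-Gaussian, with a constant depending only on $b$. A union bound gives the bound on the columns. It also gives $\|Du\|^2\ge(1-\eta)u^T\Omega u$ for all $u$ with $\|u_{\mathcal N}\|_0\le k_0=\lfloor cn/\ell\rfloor$, where $c=c(\eta)$ is small.

For general $u$ we use Maurey's sampling argument, as in Oliveira (2016). Keep $u_S$, and replace $u_{\mathcal N}$ by the average of $k_0$ independent signed coordinate vectors of length $\|u_{\mathcal N}\|_1$ and mean $u_{\mathcal N}$. The resulting $u'$ satisfies
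$$
\mathbf E\|Du'\|^2\le\|Du\|^2+2b\|u_{\mathcal N}\|_1^2/k_0,\qquad \mathbf E\,u'^T\Omega u'\ge u^T\Omega u .
$$
Applying the sparse bound to $u'$ and averaging proves (a).

(b) We have $q\rho m_S^2\le(\beta^{\rm OR})^T\Omega\beta^{\rm OR}=\varpi\Delta^2\sigma_0^2$, so $n\Delta^2/q\to\infty$. Choose $Q$ so that the columns of $(\beta_S^{\rm BS}/\Delta,Q)$ form an orthonormal basis for the inner product $\Sigma_{SS}$. Then $Q^T\theta_S=0$, so $Q^T\Omega_{SS}Q=I$ and $\|Q\|^2\le1/\rho$.

Condition on the labels and put $\hat\varpi=n_0n_1/n^2$, so that $\|\tilde y\|^2=1/\hat\varpi$. The vector $f=D\beta^{\rm BS}/\Delta$ is $N(\hat\varpi\Delta\tilde y,I/n)$. Regressing $\tilde y$ on $f$ therefore gives the coefficient $(1+o_P(1))\varpi\sigma_0^2\Delta$ and a residual of norm $(1+o_P(1))\sigma_0$.

The matrix $V=D_SQ$ is independent of $f$ and has independent $N(0,1/n)$ entries. Apply (A.2) in the orthogonal complement of $f$. There $\omega\sim N(0,I/n)$ is independent of $M$, and $\|M-I\|=o_P(1)$. This proves the claim on $\|e\|$. It also shows that the coefficient $\gamma$ of $V$ satisfies
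$$
\|Q\gamma\|_\infty\le(1+o_P(1))\,\sigma_0\{\sqrt{2\log q}+O_P(1)\}/\sqrt{\rho n}.
$$
Adding $V$ changes the coefficient of $f$ by $f^TV\gamma/\|f\|^2=O_P(\sigma_0^2\sqrt q/n)=o_P(\sigma_0^2\Delta)$. Hence $\hat\beta_S^{\rm OR}=(1+o_P(1))\beta_S^{\rm OR}+Q\gamma$ with a scalar factor, and (C3) gives the rest.

(c) We have $D_S^Te=0$, and $D_{\mathcal N}^Te=W^Te$ is conditionally $N(0,\|e\|^2\Gamma/n)$. A union bound finishes the proof. $\square$

The next lemma limits how many coordinates of a normal vector can lie just below a level that none of them exceeds. It is related to the anti-concentration inequality of Nazarov (2003), and it replaces an upper eigenvalue bound in our proof.

**Lemma 4.** *Let $\chi$ be a normal vector indexed by $\mathcal N$, with arbitrary mean and covariance at least $s^2I$. For $\lambda'>0$ put $\xi_j=1-|\chi_j|/\lambda'$ and*
$$
\psi_j=\sqrt{2\ell}\,\frac{\lambda'}s\,\xi_j(1-\xi_j)+\ell\xi_j^2,\qquad \Psi_T(\chi)=1\{\|\chi\|_\infty\le\lambda'\}\exp\Big(-\sum_{j\in T}\psi_j\Big).
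$$
*Then, with $l=\sqrt{2\ell}$, we have $\sum_{|T|\le\kappa}\mathbf E\Psi_T(\chi)\le(1+l)^{2\kappa}\exp\{n/(1+l)\}$.*

**Proof.** Scale so that $s=1$. By conditioning on an independent normal summand, we may assume that the coordinates are independent with variance one.

Fix a coordinate with mean $m$, and let $x=\lambda'-|\chi_j|\ge0$. Then $\psi_j=lx(1-\xi_j)+l^2\xi_j^2/2$. Thus $\psi_j\ge lx-x^2/2$ always, and $\psi_j\ge\ell$ when $x\ge l$.

Let $\phi$ be the standard normal density and put $z=\lambda'-m$. At the point $\lambda'-x\ge0$ with $0\le x\le l$, the density of $\chi_j$ times $\exp(-\psi_j)$ is at most $\phi(z)\exp\{(z-l)x\}$. If $z\ge l$, this is at most $\phi(l)$. If $z<l$, it is at most $\phi(z)\le(1+l)\mathbf P(\chi_j>\lambda')$, by the Mills ratio bound. Treating the negative side in the same way, we get
$$
\mathbf E[\exp(-\psi_j);|\chi_j|\le\lambda']\le(1+l)\exp(-\ell)+(1+l)^2\,\mathbf P(|\chi_j|>\lambda').
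$$
Therefore
$$
\mathbf E\left[1+(1+l)^{-2}\exp(-\psi_j);\,|\chi_j|\le\lambda'\right]\le1+\exp(-\ell)/(1+l).
$$
Multiply over the at most $n\exp(\ell)$ coordinates and expand the product on the left. $\square$

**Proof of Theorem 1.** By Lemmas 1(b) and 3, $\hat\beta^{\rm OR}$ is whp a strict local minimizer. We may take $\kappa=\lfloor(1-\varepsilon)\kappa^*\rfloor$. Let $\beta$ be another stationary point, and put
$$
u=\beta-\hat\beta^{\rm OR},\quad T={\rm supp}(u_{\mathcal N}),\quad t^2=u_{\mathcal N}^T\Gamma u_{\mathcal N},\quad h=PDu=Gu_{\mathcal N},\quad r_S=-(I-P)Du .
$$
Since $w=D^T(e-Du)$,
$$
u^Tw+\|Du\|^2\le\lambda_0\|u_{\mathcal N}\|_1,\qquad h^T(e-h)=u^Tw+\|r_S\|^2. \tag{A.4}
$$

*First, we show that $\beta$ is far from the oracle LSE, whatever its sparsity.* Let $\rho'=(1-\eta)\rho$ with $\eta$ small. For $j\in\mathcal N$, (3.1) gives $u_jw_j+\rho'u_j^2\ge\lambda\min\{1,a\rho'\}|u_j|$.

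For $j\in S$ with $u_j\ne0$, we claim that $u_jw_j+\rho'u_j^2>0$. Suppose that $\hat\beta_j^{\rm OR}>0$ and $u_jw_j<0$. Then $w_j\ne0$ forces $|\beta_j|\le a\lambda$, so $u_j<0$, $w_j>0$ and $\beta_j\ge0$. Lemma 3(b) now gives $\rho'|u_j|>\rho(m_\lambda-\beta_j)\ge w_j$, as claimed.

Combining these bounds with (A.4), Lemma 3(a) and (C3) gives $u_{\mathcal N}\ne0$ and $c\lambda\|u_{\mathcal N}\|_1\le C(\ell/n)\|u_{\mathcal N}\|_1^2$. Hence
$$
\|u_{\mathcal N}\|_1\ge c\lambda n/\ell. \tag{A.5}
$$
Next, $u_jw_j\ge\lambda|u_j|-u_j^2/a$ on $\mathcal N$, so (A.4) yields
$$
c\lambda\|u_{\mathcal N}\|_1\le\|u_{\mathcal N}\|^2/a+\lambda\sqrt q\,\|u_S\|-\|Du\|^2 .
$$
By Lemma 3(a), $\|u_S\|\le C(\|Du\|+\sqrt{\ell/n}\,\|u_{\mathcal N}\|_1)$. The last two terms in the display therefore sum to at most $Cq\lambda^2+C\lambda\sqrt{q\ell/n}\,\|u_{\mathcal N}\|_1$, which is $o(\lambda\|u_{\mathcal N}\|_1)$. With (A.5), this gives
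$$
t\ge cA\sigma. \tag{A.6}
$$

*Second, we treat $A\to\infty$.* Since $\beta^Tw\ge0$, we have $u^Tw\ge-\lambda\|\hat\beta^{\rm OR}\|_1\ge-C\sigma^2$. Thus $\|h\|\le C\sigma$ by (A.4). By (A.6), the matrix $G_T\Gamma_{TT}^{-1/2}$ maps some unit vector to a vector of length at most $C/A$.

For each fixed $T$, this matrix has independent $N(0,1/n)$ entries. Whp its norm is at most $C\sqrt{\log A}$ for all $|T|\le\kappa$. We may therefore take the unit vector from a net of size $(CA\sqrt{\log A})^\kappa$. A fixed unit vector has so short an image with probability at most $(C/A)^d$. By Lemma 2, the union bound is at most
$$
\exp\{\kappa(\ell+\log A)-d\log A+O(n\log\log A)\}=\exp\{-(\varepsilon+o(1))\,n\log A\}\to0 .
$$

For the global claim we argue in the manner of Zhang and Zhang (2012). Let $\beta$ be any vector with $L_\lambda(\beta)\le L_\lambda(\hat\beta^{\rm OR})$. The right side is at most $\|e\|^2/2+qa\lambda^2\le C\sigma^2$. Since $J_\lambda(x)\ge\lambda\min\{x,a\lambda\}/2$, we get $\|Du\|\le C\sigma$ and $\|u_{\mathcal N}\|_1\le C\sigma(\sigma+\|u\|)/\lambda$.

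Lemma 3(a) then gives $\|u\|\le C\sigma$, so $\|u_{\mathcal N}\|_1=o(\lambda n/\ell)$. This sublevel set is thus compact, and by (A.5) its only stationary point is $\hat\beta^{\rm OR}$.

*Third, we treat $A\to A_\infty<\infty$ and large $t$.* Divide $y$, $\beta$ and $\lambda$ by $\sigma$, so that $\sigma=1$. Now $\lambda\asymp\sqrt{\ell/n}$, $\log p=O(\ell)$ and $\kappa\ell\sim(1-\varepsilon)\alpha n/2$. Below, each $o(\cdot)$ is a deterministic sequence.

Whp $\|W_T\Gamma_{TT}^{-1/2}\|\le C$ for all $|T|\le\kappa$. From $D_S^Tr_S=w_S$ we get $\|r_S\|\le C\lambda\sqrt q=o(1)$. Since $D_S(u_S+Bu_{\mathcal N})=-r_S-(I-P)Wu_{\mathcal N}$, (A.1) and (A.6) give $\|u\|\le Ct$. Hence $|u_S^Tw_S|=o(t)$, and
$$
h^T(e-h)\ge u_{\mathcal N}^Tw_{\mathcal N}-o(t)\ge-o(t). \tag{A.7}
$$

Condition on $y$, $D_S$ and $(I-P)W$, and put $t_1^2=(1-\varepsilon/2)A_\infty^2\alpha$. Let $\mathcal L_T$ consist of the vectors $\bar u$ supported in $T$ such that
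$$
\Gamma_{TT}^{1/2}\bar u_T\in(\ell\sqrt n)^{-1}\mathbb Z^{|T|},\qquad \bar t:=(\bar u^T\Gamma\bar u)^{1/2}\in[c,2t_1].
$$
Let $\mathcal L_0$ be a cubic lattice of the same mesh in the unit ball of the column space of $D_S$. Each of these sets has at most $(C\ell\sqrt{n/\kappa})^\kappa=\exp(o(n))$ points.

For fixed $\bar u\in\mathcal L_T$, let
$$
\bar h=G\bar u\sim N(0,\bar t^{\,2}I_d/n),\qquad \bar r=e-\bar h,\qquad R=\|\bar r\|,\qquad z=\bar h^T\bar r/R .
$$
We have $\mathbf P(R\le R_0)\le(CR_0)^d$. For a small constant $R_0$, we may thus assume that $R\ge R_0$ for all $T$ and $\bar u$. We claim that
$$
\mathbf E\left[\exp\left(\frac{nz^2}{2\bar t^{\,2}}+nz\right);\ z\ge-o(1)\right]\le\exp\{-nF(\bar t^{\,2})/2+o(n)\}. \tag{A.8}
$$

To prove this, let $\varphi$ be the angle between $\bar r$ and $e$. Then $z=\|e\|\cos\varphi-R$ and $\|\bar h\|^2=z^2+\|e\|^2\sin^2\varphi$. In polar coordinates for $\bar r$, the left side of (A.8) is at most $\exp(o(n))$ times the supremum, over $z\ge-o(1)$, of
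$$
\left\{R\exp(z)\,\frac{\sin\varphi}{\bar t}\,\exp\left(\frac12-\frac{\|e\|^2\sin^2\varphi}{2\bar t^{\,2}}\right)\right\}^{d-2}.
$$
The function $x\exp(-x)$ increases on $[0,1]$ and $\|e\|\le1+o(1)$, so $R\exp(z)\le\|e\||\cos\varphi|+o(1)$. By (A.3) with $v=\sin^2\varphi$, the expression in braces is at most $\exp\{-F(\bar t^{\,2}/\|e\|^2)/2\}+o(1)$. Since $F$ is increasing, (A.8) follows.

Suppose that $t\ge t_1$. Round $t_1u_{\mathcal N}/t$ to a point of $\mathcal L_T$. By (A.7), this point has $z\ge-o(1)$ and $\bar t=t_1+o(1)$. Concavity gives $F(t_1^2)\ge(1-\varepsilon/2)\alpha$. By (A.8), such a point exists with probability at most
$$
\exp\{\kappa\ell-nF(t_1^2)/2+o(n)\}\le\exp\{-\varepsilon\alpha n/4+o(n)\}\to0 .
$$

*Fourth, we exclude $c\le t\le t_1$.* Counting supports is too costly here, so we use Lemma 4. Put $\xi_j=1-|w_j|/\lambda$. By (3.1), $|u_j|\ge a\lambda\xi_j$ on $T$. With (A.7), this gives
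$$
a\lambda^2\sum_{j\in T}\xi_j(1-\xi_j)\le h^T(e-h)+o(1),\qquad \rho a^2\lambda^2\sum_{j\in T}\xi_j^2\le t^2. \tag{A.9}
$$

We have $w_{\mathcal N}=D_{\mathcal N}^Tr_S+G^T(e-h)$. Round the lattice coordinates of $u_{\mathcal N}$ and $r_S$ to neighboring values, independently and without bias. By Hoeffding's inequality, some outcome $(\bar u,\bar r_S)\in\mathcal L_T\times\mathcal L_0$ satisfies
$$
\|\bar w-w_{\mathcal N}\|_\infty\le\frac{C\sqrt{\log(4p)}}{\ell\sqrt n}=o(\lambda),\qquad\text{where }\ \bar w=D_{\mathcal N}^T\bar r_S+G^T\bar r .
$$
Also $\bar t=t+o(1)$ and $\|\bar h-h\|=o(1)$.

Consequently, the following event $\mathcal E$ occurs for some triple $(T,\bar u,\bar r_S)$ with $\bar t\le t_1+o(1)$:

- $R_0\le R\le2$ and $z\ge-o(1)$;
- $\bar w$ is within $o(\lambda)$, in the maximum norm, of a vector in $[-\lambda,\lambda]^{\mathcal N}$ that satisfies (A.9) with right sides $Rz+o(1)$ and $\bar t^{\,2}+o(1)$.

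Fix the triple. We can write $G^T\bar r/R=\chi^\perp+z\Gamma\bar u/\bar t^{\,2}$, where $\chi^\perp$ is independent of $\bar h$ and is centered normal with covariance $(\Gamma-\Gamma\bar u\bar u^T\Gamma/\bar t^{\,2})/n$. Take an independent $g\sim N(0,1)$, and for $\bar R>0$ define
$$
\chi_{\bar R}=D_{\mathcal N}^T\bar r_S+\bar R\left\{\chi^\perp+g\,\Gamma\bar u/(\bar t\sqrt n)\right\}.
$$
This vector is independent of $\bar h$. Its law is $N(D_{\mathcal N}^T\bar r_S,\bar R^2\Gamma/n)$, which depends on neither $T$ nor $\bar u$.

Given $G$, the event $|g-\sqrt n\,z/\bar t|\le1$ has probability at least $c\exp\{-nz^2/(2\bar t^{\,2})\}$. Suppose that it occurs together with $\mathcal E$, and let $\bar R=\lceil nR\rceil/n$. Since $\|\Gamma\bar u\|_\infty\le\sqrt\nu\,\bar t$, we have $\|\chi_{\bar R}-\bar w\|_\infty=o(\lambda)$.

Define $\Psi_T$ with $s=\bar R\sqrt{\rho/n}$ and a suitable $\lambda'=(1+o(1))\lambda$. An error of $o(\lambda)$ changes each $\psi_j$ by $o(\ell)$, and hence changes their sum by $o(n)$. So (A.9) and the definition of $A$ give
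$$
\Psi_T(\chi_{\bar R})\ge\exp\{-nz/A-n\bar t^{\,2}/(2A^2)-o(n)\}.
$$
Since $z/A\le z+o(1)$, it follows that
$$
\mathbf P(\mathcal E\mid\bar h)\le1\{z\ge-o(1)\}\exp\left\{\frac{nz^2}{2\bar t^{\,2}}+nz+\frac{n\bar t^{\,2}}{2A^2}+o(n)\right\}\sum_{\bar R}\mathbf E\Psi_T(\chi_{\bar R}),
$$
where $\bar R$ runs over the multiples of $1/n$ in $[R_0,2]$.

Integrate by (A.8). Then sum over $\bar u$, over $T$ by Lemma 4, and over $\bar r_S$. The total is at most
$$
\sup_{c\le\bar t\le t_1+o(1)}\exp\left[-\frac n2\left\{F(\bar t^{\,2})-\bar t^{\,2}/A^2\right\}+o(n)\right].
$$
This tends to zero, because $F(x)>x/A_\infty^2$ for $0<x<A_\infty^2\alpha$. $\square$

For Theorem 2 we use the spread theorem of Frankston *et al.* (2021, Theorems 1.1 and 1.6), which builds on Alweiss *et al.* (2021). It has the following form, with an absolute constant $C_0$. Suppose that a random $k$-element subset of a finite set, $k\ge2$, contains each fixed set $K$ with probability at most $\vartheta^{|K|}$. Keep each element of the finite set independently with probability $C_0\vartheta\log k\le1$. Then, with probability at least $1/2$, the kept elements contain a possible value of the random subset.

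**Lemma 5.** *Let $\zeta_j$, $j\in\mathcal N$, be independent standard normal vectors with law $\mathsf P$. For each $T$ of size $k\ge2$, let $\mathcal G_T$ be an open set of values of $\zeta_T$. Suppose that a measure $\mathsf Q$ of mass at least $1/2$ on the pairs $(T,z_T)$ with $z_T\in\mathcal G_T$ satisfies*
$$
\mathsf Q(K\subseteq T,\ z_K\in\cdot)\le\vartheta^{|K|}\,\mathsf P^K(\cdot)\qquad\text{for all }K\ne\emptyset .
$$
*If $\vartheta\log k\to0$, then whp $\zeta_T\in\mathcal G_T$ for some $T$.*

**Proof.** Cut the coordinate axes at quantiles to obtain $M$ cells of equal probability. Since each $\mathcal G_T$ is open, for large $M$ the pairs whose whole product cell lies in $\mathcal G_T$ have mass at least $1/4$. After normalization, they define a random $k$-element subset of $\mathcal N\times\{1,\dots,M\}$ that satisfies the spread condition with parameter $4\vartheta/M$.

Keep each element independently with probability $1/M$. This dominates a diverging number of independent trials of the spread theorem. So whp the kept elements contain one of these product cells.

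Now replace, one index $j$ at a time, the independently kept cells by a single uniform cell. This is the comparison of McDiarmid (1980). Given the other indices, either success is already certain, or it requires hitting a particular set of $i$ cells at $j$. Since $i/M\ge1-(1-1/M)^i$, the probability of success does not decrease. At the end, the cells have the law of the cells containing the $\zeta_j$. $\square$

**Proof of Theorem 2.** In Case I, $A\to\infty$. In Case II, $A\to A_\infty<\infty$ and $\Gamma=\rho I$. In both cases $\ell\asymp\log p$ and $\log n=O(\ell)$.

By (C2) and Remark 1, $A^2=O(n)$, so $\kappa^*/n$ is bounded away from one. After decreasing $\varepsilon$, we may assume that $k=\lfloor(1+\varepsilon/2)\kappa^*\rfloor\le(1-c)n$. We have $q=o(k)$. Moreover, $n/k=o(\ell)$ in Case I and $n/k\asymp\ell$ in Case II.

Write $W=W'+\sqrt{\rho/n}\,\zeta$, where $\zeta$ is standard normal and $W'$ is independent of it, with row covariance $(\Gamma-\rho I)/n$. In Case II, $W'=0$. Whp $\max_j\|W'_j\|^2\le2\nu$. We condition on $(y,D_S,W')$.

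*First, we reduce the problem to finding a good set.* Call a $k$-element set $T\subset\mathcal N$ *good* if:

- $D_{S\cup T}$ has full column rank;
- every coefficient of the LSE on $S\cup T$ exceeds $a\lambda$ in absolute value;
- the residual $r_T$ of $\tilde y$ satisfies $\|W'^Tr_T\|_\infty<\lambda-\lambda_0$.

This is an open condition on $\zeta_T$. Let $\hat T$ be the first good set in a fixed order, and let $\hat T_j$ be the first good set that omits $j$, whenever these exist.

The vector $r_{\hat T_j}$ is independent of $\zeta_j$ and has norm at most $\|e\|$. Hence whp $\sqrt{\rho/n}\,|\zeta_j^Tr_{\hat T_j}|\le\lambda_0$ for all $j$. Since $\hat T_j=\hat T$ for $j\notin\hat T$, Lemma 1(b) shows that the LSE on $S\cup\hat T$ is a strict local minimizer. It has $k+q\le\kappa$ nonzero entries. It remains to show, by Lemma 5, that a good set exists whp.

*Second, we construct a law under which $T$ is good.* Fix a small $\eta>0$ and choose $T$ uniformly. Let $\tilde s_j$, $j\in T$, be independent and uniform on $\{1\le|x|\le1+\eta\}$, and put $s=\tilde s/\|\tilde s\|$. Let the columns of $U$ be an orthonormal basis of $s^\perp$. The matrix $P\zeta_T$ is determined by $h=G_Ts$ and $V=G_TU$.

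Put $x=(1+\eta)^4k\rho a^2\lambda^2/\sigma^2$, and let $v\in[c,1/2)$ be the minimizer in (A.3). Define $\mu=v/\sqrt x$ and $\varsigma^2=v(1-v)/x<1$. Then
$$
\mu^2+\varsigma^2-1-\log\varsigma^2=F(x). \tag{A.10}
$$
Draw $h\sim N(\sqrt\rho\,\mu e/\|e\|,\ \rho\varsigma^2I_d/n)$, and independently draw $V$ from its true conditional law. Then multiply the components of $V$ in the plane spanned by $e$ and $h$ by $\tau$, where $\tau=1$ in Case I and $\tau=1/\log n$ in Case II.

Under this law,
$$
t_0:=e^Th/\|h\|^2=(1+o_P(1))(1+\eta)^2a\lambda\sqrt k,
$$
and the cosine of the angle between $e$ and $h$ is $\sqrt v+o_P(1)$. The $T$-part of the LSE is $u=t's+U\gamma$, where $(t',\gamma)$ are the coefficients of $e$ on $(h,V)$. We claim that
$$
t'=(1+o_P(1))t_0,\qquad\|U\gamma\|_\infty=o_P(\lambda),\qquad\|W'^Tr_T\|_\infty=o_P(\lambda). \tag{A.11}
$$

In Case I, we average over $W'$ as well. By Markov's inequality, this suffices for the conditional statement whp. The pair $(PW',V)$ is independent of $(e,h)$, and its law is invariant under rotations of $\mathbb R^d$. We may thus regard $(e,h)$ as rotated by an independent Haar matrix.

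The rows of $V$ are centered normal with covariance at least $\rho I/n$, so whp its smallest singular value is at least $c$. Let $\Pi$ project onto the orthogonal complement of its columns, which has dimension at least $cn$. Then
$$
t'=h^T\Pi e/\|\Pi h\|^2,\qquad U\gamma=UV^+(e-t'h),\qquad r_T=\Pi(e-t'h),
$$
where $V^+=(V^TV)^{-1}V^T$. Concentration on the sphere gives the first claim in (A.11). The rows of $UV^+$ and $(PW')^T\Pi$ have bounded norms, and $\|t'h\|=O_P(\sigma)$. So the other two quantities are $O_P(\sigma\sqrt{\log p/n})=o_P(\lambda)$.

In Case II, apply (A.2) in the orthogonal complement of $h$, with $r=e-t_0h$. Here $\omega\sim N(0,\tau^2\rho I/n)$ is independent of $M$, and whp $\|M^{-1}\|\le2/\rho$. Hence $\|U\gamma\|_\infty=O_P(\tau\sigma\sqrt{\log n/n})=o_P(\lambda)$. Also $t_0-t'=h^TV\gamma/\|h\|^2=o_P(t_0)$. This proves (A.11).

In both cases, therefore, whp $a\lambda<|u_j|\le C\lambda$ for all $j\in T$.

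It remains to draw $(I-P)\zeta_T$. The $S$-part of the LSE is
$$
\beta'-\sqrt{\rho/n}\,D_S^+\zeta_Tu,\qquad\text{where }\ \beta'=\hat\beta_S^{\rm OR}-B_Tu-D_S^+W_T'u .
$$
Let $b_0=C_1\lambda\sqrt{k\ell/n}$. Rounding the entries of $\beta'$ in $(-b_0,b_0)$ to $\pm b_0$, independently and without bias, shows that some $\beta''$ satisfies $\min_j|\beta_j''|\ge b_0$ and $\|D_S(\beta'-\beta'')\|^2\le2bqb_0^2$. Draw the vectors $(I-P)\zeta_j$ independently from $N(f_j,I_q)$, where
$$
f_j=u_j\sqrt{n/\rho}\,D_S(\beta'-\beta'')/\|u\|^2 .
$$
The $S$-part is then normal with mean $\beta''$ and variances at most $Ck\lambda^2/n$. For large $C_1$, all its entries whp exceed $a\lambda$ in absolute value. Thus $T$ is good whp under the constructed law.

*Third, we bound the marginals of this law.* We have $\|f_j\|^2\le Cq\ell/k=o(\ell)$. Hence whp the conditional likelihood ratio of every $(I-P)\zeta_j$ is at most $\exp(o(\ell))$.

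Now consider $P\zeta_K$ for $K\subseteq T$, given $(T,s)$. Given $h$, the contraction by $\tau$ rescales at most $2|K|$ independent centered normal coordinates. So the law of $P\zeta_K$ is at most $\tau^{-2|K|}=\exp(o(\ell)|K|)$ times its law with $\tau=1$.

The vector $P\zeta_Ts$ is $N(H,\varsigma^2I_d)$, where $H=\sqrt n\,(\mu e/\|e\|-PW_T's/\sqrt\rho)$. Because the signs of $s$ are independent, $\|H\|^2\le Cn$ with probability at least $0.9$. We restrict to this event. Put
$$
x_K=\|s_K\|^2\le(1+\eta)^2|K|/k,\qquad v_K=1-x_K(1-\varsigma^2),\qquad g_K=\frac{P\zeta_Ks_K-x_KH}{\sqrt{x_Kv_K}} .
$$
With $\tau=1$, the vector $g_K$ is standard normal. The log-likelihood ratio of $P\zeta_K$ against the standard normal law is then
$$
\Lambda_K=\frac d2(v_K-1-\log v_K)+\frac{x_K\|H\|^2}2+\frac{1-v_K}2\left(d-\|g_K\|^2\right)+\sum_{j\in K}s_jH^T(P\zeta_j-s_jH).
$$

Whp the last two terms are at most $o(\ell)|K|$, simultaneously for all $K$. For the third term, use $\mathbf P(d-\chi_d^2>2\sqrt{dz})\le\exp(-z)$ with $z=3k\log(2/\tau)$. This absorbs the $2^k$ choices of $K$ and the factor $\tau^{-2k}$, and it bounds the term by $C|K|\sqrt{(n/k)\log(2/\tau)}$. In the fourth term, each summand is centered normal with variance at most $s_j^2\|H\|^2(s_j^2+\tau^2)=o(\ell)$, since $H$ is parallel to $e$ in Case II. The largest summand is therefore $o_P(\ell)$.

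In Case II, convexity and (A.10) bound the first two terms by
$$
x_KnF(x)/2\le(1+\eta)^2\,\frac{F(x)}{2k\ell/n}\,\ell|K| .
$$
Here $2k\ell/n\to(1+\varepsilon/2)\alpha$, and $F(A_\infty^2\alpha')<\alpha'$ for $\alpha'>\alpha$. For small $\eta$, we conclude that $\Lambda_K\le(1-c)\ell|K|$.

In Case I, suppose first that $|K|\le(1-\eta)k$. Then $v_K\ge c_\eta$, so the first two terms are $O(n|K|/k)=o(\ell)|K|$.

For larger $K$ we average over $s$. Whp $\Lambda_T\le d\log(1/\varsigma)+o(k\ell)$ and $\|G_Ts\|\le C\varsigma$. Whp the second smallest singular value of $G_T$ is also at least $c$, since it is at least the smallest singular value of $V$.

For a given $G_T$, the last two properties confine $\tilde s$ to a cylinder of radius $C\varsigma\sqrt k$ and length $4\sqrt k$. This cylinder has probability at most $C_\eta^k\varsigma^{k-1}$. Also $\log(1/\varsigma)\sim\log A$. On these events, the density of $P\zeta_T$ relative to the standard normal law is therefore at most
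$$
\exp\{(1+o(1))(n-k)\log A+o(k\ell)\}\le\exp\{k\ell/(1+\varepsilon/3)\},
$$
where the inequality follows from Lemma 2. Every marginal density obeys the same bound. If $\eta$ is small and $|K|>(1-\eta)k$, this bound is at most $\exp\{(1-c)\ell|K|\}$.

Finally, let $\mathsf Q$ be the constructed law of $(T,\zeta_T)$, restricted to all the events above. Whp its mass is at least $1/2$. Since $\mathbf P(K\subseteq T)\le(k/|\mathcal N|)^{|K|}$, it satisfies the condition of Lemma 5 with
$$
\vartheta=\frac{k}{|\mathcal N|}\exp\{(1-c)\ell\}\le2\exp(-c\ell).
$$
As $\vartheta\log k\to0$, a good set exists whp. $\square$
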